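# Shared Pseudo-Labels Need Large Networks: Optimal Regret for the Bank Loan Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-label optimism (PLOT) explores in the bank loan problem by recording some pending applicants as having repaid, retraining, and acting greedily. Its original analysis treats one applicant at a time with a local model, whereas its experiments let a whole batch share one network. We ask what pseudo-labels do to each other when they share a model. In a small model they interfere: on a correctly specified class of polynomial cardinality, every tuning of PLOT has regret $\Omega(T^{2/3})$. In a large network, solitary pseudo-labels do no better, up to logarithms. Combining the two ingredients, however, is optimal. With unit pseudo-label weights, cross-entropy loss and weight decay, PLOT over integer-weight ReLU networks of unrestricted size has regret $\widetilde O(\sqrt{sT})$ whenever the true logit is a network of size $s$. No margin, focus radius or kernel approximation is needed, and the result extends to several actions. The proof shows that the trained network stores visit counts in its own predictions.

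## 1 Introduction

A lender learns whether an applicant repays only by issuing the loan, so a wrong rejection may never be corrected. Pacchiano et al. [1] call this the bank loan problem (BLP). Their remedy, PLOT, adds pending applicants to the training set with positive labels and follows the retrained model. It is attractive because all exploration happens in the training data.

The analysis in [1] uses one pseudo-label at a time, a growing weight, and only the data in a small ball around the applicant. The experiments use batches, weight one, and all the data. There a pseudo-label can move the prediction for any other applicant, in either direction. This raises the question:

> When many pseudo-labels share one model, do they help or obstruct each other?

The answer depends on whether the model has capacity beyond what is needed to represent the truth. We prove the following regret bounds for true models of logarithmic complexity.

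| | One pseudo-label at a time | Shared pseudo-labels |
|---|---|---|
| Small, correctly specified class | $\Omega(T^{2/3})$, Theorem 2 | $\Omega(T^{2/3})$, Theorem 2 |
| Networks of unrestricted size | $\widetilde\Omega(T^{2/3})$, Theorem 3 | $\widetilde O(\sqrt T)$, Theorem 1 |

Thus enlarging a class that already contains the truth can reduce regret by a power of $T$. The reason is that pseudo-labels change the regression problem. Its solution depends on how often each kind of applicant has been accepted, and the model needs room to represent those counts.

### 1.1 Related Work

**Exploration through the training loss.** Gal et al. [2] improve PLOT empirically. Biasing a likelihood toward high reward goes back to Kumar and Becker [3], and fictitious optimistic observations are classical in tabular problems [4]. The closest neural guarantees are those of Hung and Hsieh [5] and, for randomly perturbed rewards, Jia et al. [6]. Both obtain regret $\widetilde O(\tilde d\sqrt T)$ in the tangent kernel regime, where $\tilde d$ is the effective dimension of a fixed kernel. Feel-Good Thompson Sampling [7] handles general classes, but uses posterior sampling and a bonus for the model's best predicted reward. To our knowledge, Theorem 1 is the first minimax-rate guarantee with learned features for a method that explores only by adding labels to its training set.

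**General function classes.** SquareCB and FALCON [8, 9] reach the same rate in $s$ and $T$ by randomizing their actions, with better dependence on the number of actions. Xu and Zeevi [10] reach it with explicit bonuses, computed from how often earlier policies would have chosen an action at the current context. We use such counts in the analysis only. Pointwise optimism is known to over-explore in classes containing narrow spikes [8, 11], and our lower bounds borrow that device.

**Counts and composition.** Reading counts from a learned model underlies pseudo-count methods [12, 13]. Błasiok et al. [14] derive multicalibration by comparing a size-penalized network with a larger one that post-processes its output. We iterate a comparison of this kind across batches. Our concentration step is standard complexity regularization [15].

## 2 Setting

We allow $A$ loan products; the BLP is the case $A=1$. The tuples $(x_t,y_t^1,\dots,y_t^A)\in[-1,1]^d\times\{0,1\}^A$ are i.i.d., and $p_\star^a(x)=\Pr(y^a=1\mid x)$.

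**Reward.** Action $a\ge1$ reveals $y_t^a$ and earns $2y_t^a-1$. Action $0$, rejection, reveals and earns nothing, so we put $p_\star^0=1/2$. The pseudo-regret is
$$\mathcal R(T)=2\sum_{t=1}^T\Big(\max_a p_\star^a(x_t)-p_\star^{a_t}(x_t)\Big).$$

**Networks.** Fix an integer $G\ge2$ and let $b=\lceil\log_2T\rceil$. A network reads the integers $\lfloor2^bx_i\rfloor$ and the constant $1$. It has any finite number of units, each the ReLU of an integer combination of inputs and earlier units. Each of its $A$ heads forms a further integer combination, multiplies it by $2^{-b}$, and clips it to $[-G,G]$. This gives logits $f^1,\dots,f^A$, and we put $f^0=0$.

We identify networks that compute the same function. The *size* $s(f)$ is the least $\|\theta\|_2^2$ among weight vectors computing $f$, so penalizing size is weight decay.

**Notation.** Let $\mu$ be the logistic function, $\ell(z,y)=\log(1+e^z)-yz$ the cross-entropy loss, and $\mathrm{kl}$ the Bernoulli relative entropy. Constants $c,C>0$ depend only on $G$. The symbol $\widetilde O$ hides powers of $\log(dT/\delta)$.

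## 3 Shared Pseudo-Label Optimism

**Overview.** We study the loss of [1] with infinite focus radius, as in their experiments. We keep their random selection of applicants to pseudo-label. We omit their second filter, which discards selected applicants whom the plain maximum likelihood model already accepts.

**Definition 1 (Pseudo-label loss).** For observed triples $\mathcal D$ and unlabeled applicants $Q$, let
$$\mathcal L(f\mid\mathcal D,Q,W)=\sum_{(x,a,y)\in\mathcal D}\ell(f^a(x),y)+W\sum_{x\in Q}\sum_{a=1}^A\ell(f^a(x),1).$$

> **Algorithm 1 (PLOT).** Input: a model class, batch sizes $B_k$, rates $\epsilon_k$, weights $W_k$, and $\lambda$.
>
> For $k\le A$, play action $k$ on all of batch $k$. For each $k>A$:
> 1. Put each applicant of batch $k$ into $Q_k$ independently with probability $\epsilon_k$.
> 2. Let $f_k$ minimize $\mathcal L(f_\theta\mid\mathcal D,Q_k,W_k)+\lambda\|\theta\|_2^2$, breaking ties in a fixed order.
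> 3. Play $\pi_k(x)=\arg\max_af_k^a(x)$ on the batch, breaking ties toward larger $a$.
>
> After every batch, add the revealed labels to $\mathcal D$.

**Definition 2 (Doubling schedule).** Fix an integer budget $1\le M\le T/(6A)$. Let $B_k=2^{\lceil k/A\rceil}M$, and let $K\le A\log_2T$ be the number of these batches that fit in $T$ rounds. Append the leftover rounds to batch $K$. Choose any $\epsilon_k,W_k\in(0,1]$ with
$$\epsilon_kW_kB_k=M_k:=e^{-k/K}M.$$

One may take $W_k=1$ throughout. Taking $\epsilon_k=1$ instead gives a deterministic algorithm.

Call a network $h$ a *teacher* if $|h^a|\le G-1$ on the support of $x$. Its approximation error $\alpha(h)$ is defined by
$$\alpha(h)^2=\mathbb E\max_a\big(\mu(h^a(x))-p_\star^a(x)\big)^2 .$$

**Theorem 1.** *Run Algorithm 1 over all networks with the doubling schedule and $\lambda\ge CAK^3\log(dT/\delta)$. With probability at least $1-\delta$, for every teacher $h$,*
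$$\mathcal R(T)\le CK^2M+\frac{CK^4T}{M}\Big(\lambda\big(s(h)+Ab^3\big)+KT\alpha(h)^2\Big).$$
*In particular, fix $A$ and suppose that some teacher has size at most $s\ge1$ and error at most $\alpha$. The smallest allowed $\lambda$ and $M=\lceil\sqrt{sT}+\alpha T\rceil$ give*
$$\mathcal R(T)=\widetilde O\big(\sqrt{sT}+\alpha T\big).$$

If this $M$ exceeds $T/(6A)$, the last bound holds for any algorithm. Appendix A contains the main idea of the proof, and Appendix B completes it.

The rate $\sqrt{sT}$ is optimal for $s\le\min(d,T)$, even with full feedback. This is the standard Assouad bound, with $x$ uniform on $\{\Delta e_1,\dots,\Delta e_s\}$, logits $\sum_i\pm x_i$, and $\Delta\asymp\sqrt{s/T}$.

Since the features are learned, the bound adapts to unknown low-dimensional structure.

**Corollary 1.** *Let $A=1$ and $p_\star^1(x)=\mu(\phi(Ux))$. Here $U\in\mathbb R^{r\times d}$ is unknown, with rows of $\ell_1$ norm at most one, and $\phi$ lies in a fixed $\beta$-Hölder ball on $[-1,1]^r$, with $|\phi|\le G-1$. For fixed $r,\beta$ and a suitable $M$,*
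$$\mathcal R(T)=\widetilde O\big(\sqrt{dT}+T^{(\beta+r)/(2\beta+r)}\big).$$

The second term is the usual nonparametric rate in $r$ dimensions [16, 17].

**Remark 1.** Theorem 1 also holds if $Q_k$ is always the first $M$ applicants, with $W_k=e^{-k/K}$. This version needs no preview of a batch: it is greedy training with one fixed, slowly fading set of fake labels. The theorem also holds with rejection removed, which covers $A$-armed contextual bandits with binary rewards. Extending PLOT to larger action spaces was left open in [1].

## 4 When Pseudo-Labels Fail

In this section $A=1$ and $T$ is large. The proofs are in Appendix C.

**Interference.** Positive pseudo-labels can create a permanent false rejection that would not otherwise occur.

**Proposition 1.** *There is a fixed instance with three applicant types in $\mathbb R^2$ and a linear logit for which the following holds. Run the doubling schedule over linear models, with $M=\lceil\sqrt T\rceil$ and $\lambda=0$. With probability tending to one, PLOT has regret $\Omega(T)$, while the same algorithm without pseudo-labels makes no wrong decision after the first batch.*

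For some classes, no tuning achieves the optimal rate.

**Theorem 2.** *Let $d=T^3+1$ and use the class $\{x\mapsto\theta^\top x:\theta\in\{e_1,\dots,e_d\}\}$. There is an instance whose true logit is in this class and on which Algorithm 1 has $\mathcal R(T)\ge cT^{2/3}$ with probability at least $1/3$. This holds for all $\lambda$ and all $B_k,\epsilon_k,W_k\ge0$, even when these are chosen from the earlier batches.*

This is the rate of explore-then-commit. The same instance has a teacher of size one and error at most $1/T$, so Theorem 1 gives regret $\widetilde O(\sqrt T)$ on it.

**Memorization.** A large network does not suffice by itself. A solitary pseudo-label of large weight is memorized, whoever the applicant is, and one of small weight is soon ignored.

**Theorem 3.** *Let $d=1$. Run Algorithm 1 over all networks with $B_k=\epsilon_k=1$, any deterministic weights $W_k\ge0$, and any $\lambda\ge C\log T$. On some instance whose true logit is a teacher of size $O(\log T)$,*
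$$\mathbb E\,\mathcal R(T)\ge cT^{2/3}/\log^2T .$$

## 5 Conclusion

Pseudo-labels explore at the minimax rate when many of them share a network that has spare capacity, and removing either ingredient can cost a power of $T$. The spare capacity actually used is small: by Lemma 4, the trained networks have size $\widetilde O(s+T\alpha^2)$ for fixed $A$.

Our guarantee is statistical. It assumes i.i.d. applicants and exact minimization over integer weights, and says nothing about gradient descent. Its dependence on $A$ is polynomial but not optimal. We do not know whether the rate survives when the network is retrained after every small batch.

## 6 Statement of Broader Impact

Proposition 1 shows that optimism about one group can cause the permanent rejection of a smaller, creditworthy group. Low total regret does not rule out such an outcome for a sufficiently rare group, so Theorem 1 should not be read as a fairness guarantee.

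## Appendix A. Why Large Networks?

Fix a context and an action with repayment probability $p=\mu(\eta)$. Given $n$ true labels of mean $p$ and pseudo-labels of total weight $M$, cross-entropy is minimized by predicting
$$q_M(n)=p+(1-p)\frac{M}{n+M}.$$
This is the truth plus a count-based bonus. The difficulty is that $n$, as a function of the context, depends on every earlier network. Representing it by storing those networks would double our size bound at each batch.

Instead we read the count from the last prediction. A logit $z$ has the *implied count*
$$\hat n=M(1+e^\eta)/v\in(0,\infty],\qquad v=(e^z-e^\eta)_+,$$
which solves $q_M(\hat n)=\max(\mu(z),p)$. If $B$ new labels arrive and the pseudo-weight falls to $M'$, we predict $q_{M'}(\hat n+B)$. Its logit is
$$z'=\log\Big(e^\eta+\frac{M'v}{M+Bv/(1+e^\eta)}\Big).\tag{1}$$
This update does not use $n$. Nevertheless it never increases the total excess loss, although the number of labels grows.

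**Lemma 1.** *For $n>0$, $B\ge0$ and $0<M'\le M$, we have $\eta\le z'\le\max(z,\eta)$ and*
$$(n+B+M')\,\mathrm{kl}\big(q_{M'}(n+B),\mu(z')\big)\le(n+M)\,\mathrm{kl}\big(q_M(n),\mu(z)\big).$$

*Proof.* The range of $z'$ is clear from (1). Let $D_M(n,m)=(n+M)\,\mathrm{kl}(q_M(n),q_M(m))$. Since $q_M(n)\ge p$, the right side is at least $D_M(n,\hat n)$. The left side equals $D_{M'}(n+B,\hat n+B)$.

Differentiating in $m$, using $\partial_q\mathrm{kl}(g,q)=(q-g)/(q(1-q))$, gives
$$D_M(n,m)=\int_n^m(u-n)\,\omega_M(u)\,du,\qquad \omega_M(u)=\frac{1-p}{u}\cdot\frac{M}{u+M}\cdot\frac{M}{pu+M}.$$
This also holds for $m=\infty$. The function $\omega_M(u)$ decreases in $u$ and increases in $M$. Hence, for either order of $n$ and $\hat n$,
$$D_{M'}(n+B,\hat n+B)=\int_n^{\hat n}(u-n)\,\omega_{M'}(u+B)\,du\le D_M(n,\hat n).\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

Below, $\mathbb E$ integrates over a fresh context, with the trained networks held fixed. Sums over $a$ run from $1$ to $A$.

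### B.1 Composing networks

**Lemma 2.** *Suppose a Boolean circuit with $m$ gates maps the binary digits of the outputs of networks $f,h$ to $A$ numbers in $2^{-b}\mathbb Z\cap[-G,G]$. The composition is a network of size at most $s(f)+s(h)+C(m+Ab^2)$. The circuit may also read $j$ input coordinates, at an additional cost $Cjb^2$.*

*Proof.* A chain of $i$ units multiplies a nonnegative integer by $2^i$ at cost $4i$. Run the two networks side by side. Replace each head combination $H$ by the unit $\mathrm{ReLU}(H+G2^b)$, taking the new constant from such a chain. Every original weight is used exactly once. Cap this unit at $2G2^b$ with $O(1)$ further units.

For integers, $\mathbf 1\{v\ge2^i\}=\mathrm{ReLU}(v-2^i+1)-\mathrm{ReLU}(v-2^i)$. Repeatedly extracting and subtracting the top digit therefore finds all digits of a head, or of a shifted input, at cost $O(b^2)$. On bits, AND is $\mathrm{ReLU}(v+v'-1)$ and NOT is $\mathrm{ReLU}(1-v)$. Horner's rule reassembles each output at cost $O(b)$. ∎

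### B.2 Concentration

Put $\pi_k\equiv k$ for $k\le A$. For $k>A$ and $a\ge1$, define
$$n_k^a(x)=\sum_{j<k}B_j\mathbf 1\{\pi_j(x)=a\},\qquad w_k^a=n_k^a+M_k .$$
Then $n_k^a\ge2M$, $\sum_an_k^a\le T$ and $\sum_aw_k^a\le2T$. Let $\widehat L_k$ be the unpenalized loss in batch $k$, and let
$$L_k(f)=\mathbb E\sum_a\big[n_k^a\ell(f^a,p_\star^a)+M_k\ell(f^a,1)\big],\qquad V_k(f,f')=\mathbb E\sum_aw_k^a(f^a-f'^a)^2 .$$
Write $\iota=\log(dT/\delta)$ and $\rho_k(x)=2\big(\max_ap_\star^a(x)-p_\star^{\pi_k(x)}(x)\big)$. Comparison with the zero network shows that $s(f_k)\le T$.

**Lemma 3.** *With probability at least $1-\delta$, for all $k>A$ and all $f,f'$ of size at most $2T$,*
$$\big|(\widehat L_k-L_k)(f)-(\widehat L_k-L_k)(f')\big|\le C\sqrt{A\Lambda V_k(f,f')}+CA\Lambda,\tag{2}$$
*where $\Lambda=\iota\big(1+s(f)+s(f')+\sum_{A<j<k}s(f_j)\big)$. On the same event,*
$$\mathcal R(T)\le2\sum_kB_k\,\mathbb E\rho_k+C\iota\Big(1+\sum_{k>A}s(f_k)\Big).\tag{3}$$

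*Proof.* First replace the trained networks by a fixed tuple of networks. Then $\widehat L_k(f)-\widehat L_k(f')$ is a sum of independent terms, one per applicant, with total mean $L_k(f)-L_k(f')$. Since $\ell$ is 1-Lipschitz in the logit and $W_k\le1$, each term is at most $2AG$ in absolute value, and the second moments sum to at most $AV_k(f,f')$. Likewise, $\mathcal R(T)$ is a sum of independent terms in $[0,2]$. Bernstein's inequality applies to both sums. For the variant in Remark 1, apply it separately to the true labels and the pseudo-labels.

A network of size $j\le2T$ has at most $j$ nonzero weights, and hence at most $j$ nonzero units. Listing each weight's source, target and value shows that there are at most $(dT)^{Cj}$ such networks. Thus, for a large $C'$,
$$\sum_{s(f)\le2T}(dT)^{-C's(f)}\le1+1/T.$$
Give each tuple the failure probability $(c\delta/K)\prod(dT)^{-C's(\cdot)}$, where the product runs over its members, including $f$ and $f'$. Tuples have at most $T+2$ members, so these probabilities sum to at most $\delta$. The inequalities therefore hold for all tuples at once, including the trained one. ∎

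From now on we work on this event, which does not depend on a teacher.

### B.3 The network tracks its counts

Fix a teacher $h$. Put $p^a=\mu(h^a)$, $\alpha=\alpha(h)$, and $S=s(h)+C_1Ab^3$ for a large constant $C_1$. We may assume $S\le T$, since otherwise the theorem is trivial. Define the bonuses, targets and excess loss by
$$u_k^a=\frac{(1-p^a)M_k}{w_k^a},\qquad g_k^a=p^a+u_k^a,\qquad \mathcal E_k(f)=\mathbb E\sum_aw_k^a\,\mathrm{kl}\big(g_k^a,\mu(f^a)\big).$$

**Lemma 4.** *For every $k>A$,*
$$J_k:=\mathcal E_k(f_k)+\lambda s(f_k)\le CK(\lambda S+KT\alpha^2).$$

*Proof.* Set $J_A=0$. We first construct a network $f'$ of size at most $2T$ with
$$J':=\mathcal E_k(f')+\lambda s(f')\le J_{k-1}+\lambda S+2.\tag{4}$$

For $k>A+1$, apply (1) to each head, with
$$z=f_{k-1}^a(x),\qquad\eta=h^a(x),\qquad B=B_{k-1}\mathbf 1\{\pi_{k-1}(x)=a\},$$
and with old and new pseudo-weights $M_{k-1}$ and $M_k$. By Lemma 1, the resulting logits lie in $[-G,G]$, and their excess loss $\mathcal E_k$ is at most $\mathcal E_{k-1}(f_{k-1})$.

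These logits depend only on the outputs of $f_{k-1}$ and $h$. A circuit finds $\pi_{k-1}(x)$ exactly by comparing heads. It then evaluates (1) to accuracy $2^{-b}$, using $O(b)$-bit schoolbook arithmetic and $O(b)$ terms of the series for $\exp$ and $\log$. This takes $O(Ab^3)$ gates. Lemma 2 gives $s(f')\le s(f_{k-1})+S\le2T$, and rounding adds at most $2T\cdot2^{-b}\le2$ to the loss. This proves (4) for $k>A+1$.

For $k=A+1$, all counts equal $2M$, so the target is a function of $h$ alone. Rounding its logit in the same way gives (4).

Next we compare $f_k$ with $f'$. Write $V=V_k(f_k,f')$. The odds of $g_k^a$ are $e^{h^a}+(1+e^{h^a})M_k/n_k^a$, so its logit lies in $[-G,G]$. Strong convexity of $\ell$ on this interval gives
$$V\le C\big(\mathcal E_k(f_k)+\mathcal E_k(f')\big).\tag{5}$$
Since $\ell$ is affine in the label,
$$L_k(f_k)-L_k(f')=\mathcal E_k(f_k)-\mathcal E_k(f')-\mathbb E\sum_an_k^a(p_\star^a-p^a)(f_k^a-f'^a).$$
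By Cauchy–Schwarz, the last term is at most $\alpha\sqrt{TV}$ in absolute value. Optimality of $f_k$ and (2), followed by (5) and the AM–GM inequality, yield
$$\begin{aligned}J_k-J'&\le\alpha\sqrt{TV}+C\sqrt{A\Lambda V}+CA\Lambda\\&\le\frac{\mathcal E_k(f_k)+\mathcal E_k(f')}{4K}+CAK\Lambda+CKT\alpha^2 .\end{aligned}$$
Our choice of $\lambda$ ensures $CAK\iota\le\lambda/(4K^2)$. Therefore
$$J_k-J'\le\frac{J_k+J'}{4K}+\frac1{4K^2}\sum_{A<j<k}J_j+\lambda+CKT\alpha^2 .$$
Let $\bar J_k=\max_{A\le j\le k}J_j$. Using (4) and $(1+\frac1{2K})/(1-\frac1{4K})\le1+\frac1K$, we obtain
$$\bar J_k\le(1+1/K)\,\bar J_{k-1}+C(\lambda S+KT\alpha^2).$$
Iterating at most $K$ times proves the lemma. ∎

### B.4 From tracking to regret

Fix a context $x$ and suppress it from the notation. Put $p^0=1/2$, $u_k^0=0$, $\bar p=\max_{a\ge0}p^a$, and
$$Z=\sum_{k>A}\sum_aw_k^a\big(\mu(f_k^a)-g_k^a\big)^2 .$$
The slow decay of $M_k$ enters here. It prevents an abandoned action from returning in a much larger batch.

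**Lemma 5.** $\displaystyle\sum_kB_k(\bar p-p^{\pi_k})\le CK^2(M+TZ/M)$.

*Proof.* Let $\gamma=1/(12K)$. For $a\ge1$ we have $w_k^au_k^a\ge cM$. So AM–GM gives $\sqrt{Z/w_k^a}\le\gamma u_k^a+\xi$, where $\xi=CZ/(\gamma M)$. Hence for $k>A$ and every action, including rejection,
$$p^a+(1-\gamma)u_k^a-\xi\le\mu(f_k^a)\le p^a+(1+\gamma)u_k^a+\xi.\tag{6}$$
For $A<j<k$ and $a\ge1$, we have $n_j^a\le n_k^a$, $n_k^a\ge2M_j$ and $M_j/M_k\ge1+1/K$. Therefore
$$\frac{u_j^a}{u_k^a}\ge\frac{M_j(n_k^a+M_k)}{M_k(n_k^a+M_j)}=1+\frac{n_k^a}{n_k^a+M_j}\cdot\frac{M_j-M_k}{M_k}\ge1+8\gamma.\tag{7}$$

Fix $k$, and let $a=\pi_k$ and $\Delta=\bar p-p^a$. It suffices to show that $B_k\Delta\le CKM+2B_k\xi/\gamma$. This is immediate if $\gamma\Delta\le2\xi$. It is also immediate if $k\le2A+1$, because then $B_k\le24M$. Assume neither holds.

Action $a$ was chosen over a best action, so (6) gives $(1+\gamma)u_k^a\ge(1-\gamma)\Delta$. In particular, $a\ne0$. For every $A<j<k$, (7) now gives
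$$(1-\gamma)u_j^a\ge(1-3\gamma)(1+8\gamma)\Delta\ge(1+3\gamma)\Delta .$$
Thus $\mu(f_j^a)\ge\bar p+3\gamma\Delta-\xi$. The action $a'=\pi_j$ had at least this prediction, so (6) forces $u_j^{a'}\ge\gamma\Delta$. Consequently $a'\ne0$ and $n_j^{a'}\le M/(\gamma\Delta)$.

Among the $A+1$ batches preceding $k$, two batches $i<j$ must therefore use the same action $a'$. Then
$$B_k\le12B_{k-A-1}\le12B_i\le12n_j^{a'}\le\frac{12M}{\gamma\Delta}.\qquad\blacksquare$$

**Proof of Theorem 1.** Pinsker's inequality and Lemma 4 give $\mathbb EZ\le CK^2(\lambda S+KT\alpha^2)$. Integrate Lemma 5 over $x$. Replacing $p$ by $p_\star$ adds at most $2T\alpha\le M+T^2\alpha^2/M$. This bounds the first term of (3) as required. The second term is at most $C(\lambda+\bar J_K)$, which the stated bound absorbs. ∎

**Proof of Corollary 1.** Partition $[-1,1]^r$ into $m^r$ cubes, where $m=\lceil T^{1/(2\beta+r)}\rceil$. A circuit with $\widetilde O(d+m^r)$ gates computes $Ux$ to accuracy $O(1/T)$ and looks up a rounded Taylor polynomial of $\phi$ on the corresponding cube. It evaluates this polynomial and clips to $[-G+1,G-1]$. The error is $O(m^{-\beta}+T^{-\min(\beta,1)})=O(m^{-\beta})$. Apply Lemma 2 and Theorem 1. ∎

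## Appendix C. Proofs of the Lower Bounds

We call an applicant *good* if the true logit is positive and *bad* if it is negative.

### C.1 Proof of Proposition 1

Take the types $(1,0)$, $(0,1)$ and $(-1,-1)$, with probabilities $0.01$, $0.495$ and $0.495$. Linear models are exactly the triples of logits with $z_1+z_2+z_3=0$. Give types 2 and 3 repayment probabilities $0.1$ and $0.85$. Type 1 then has logit $\log(27/17)>0$.

Let $w_i$ be the total training weight of type $i$, and $g_i$ its weighted mean label, including pseudo-labels. At the minimizer there is a Lagrange multiplier $\nu$ with
$$w_i\big(g_i-\mu(z_i)\big)=\nu\qquad(i=1,2,3).$$
With probability tending to one, the type and label counts in every batch, and the type counts in every $Q_k$, are within a factor $1+o(1)$ of their means. Work on this event.

Suppose that types 1 and 2 have been accepted only in the first batch. Since $B_1=2M$ and $M/e\le M_k\le M$,
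$$g_1>\tfrac12,\qquad0.23\le g_2\le0.41,\qquad g_3\ge0.84,\qquad w_1\le0.03\min(w_2,w_3).$$
If $z_1\ge0$, then $\nu\le w_1/2$, so $\mu(z_2)+\mu(z_3)\ge1.07-0.03>1$. This means $z_2+z_3>0$, a contradiction. Hence $z_1<0$. Then $\nu>0$, and so $z_2<0$. By induction both types are rejected forever, and the regret is $\Omega(T)$.

Without pseudo-labels, each $g_i$ is within $o(1)$ of the truth. The three differences $\mu^{-1}(g_i)-z_i$ share the sign of $\nu$ and sum to $o(1)$. Every fitted logit therefore has the correct sign. ∎

### C.2 Proof of Theorem 2

Let $\Delta=T^{-1/3}$ and $m=\lfloor10^{-4}\Delta^{-2}\rfloor$. Each applicant is good or bad with equal probability, and has an independent tag $I$ uniform on $\{1,\dots,d-1\}$. The context is:

| Coordinate | Good | Bad |
|---|---|---|
| $d$, the true logit $f_\star$ | $\Delta$ | $-1$ |
| $I$ | $1$ | $1$ |
| any other, with common value $f_\circ$ | $-\Delta$ | $-1+4\Delta$ |

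Call the first $d-1$ models *decoys*. The penalty is constant on the class. Define the *gain* of a model as the loss of $f_\circ$ minus its own loss.

With probability at least $0.38-o(1)$, all tags are distinct and the first applicant repays. Condition on such tags and such a first applicant. Consider an auxiliary run in which only decoys may be selected.

A decoy tagged to a past repaid loan has gain above $1/3$. A decoy tagged to a member of $Q_k$ has gain $W_k\kappa_{\rm good}$ or $W_k\kappa_{\rm bad}$, according to type, where
$$\kappa_{\rm bad}>\kappa_{\rm good}>\ell(0,1)-\ell(1,1)>1/3 .$$
All other decoys have gain at most zero. Put $W_k'=W_k\mathbf 1\{Q_k\ne\emptyset\}$. The selected decoy has gain above $\max(1,W_k')/3$, and it accepts at most one applicant, who belongs to $Q_k$. We need three facts about the auxiliary run.

*(i) Acceptances are costly.* Condition on the earlier batches. If $W_k\kappa_{\rm good}$ is below the best gain from a past loan, no good applicant is accepted. Otherwise a bad applicant is accepted whenever $Q_k$ contains one. In both cases a bad acceptance is at least as likely as a good one. This also holds for the remaining applicants of the first batch, revealed one at a time.

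Thus $(3/2)^{\#\text{good accepted}}(1/2)^{\#\text{bad accepted}}$ is a supermartingale. Since $(3/2)^{3/4}(1/2)^{1/4}>1$, Ville's inequality gives the following with probability $1-o(1)$: if there are $m$ acceptances, then at least $m/4$ of the first $m$ are bad.

*(ii) True labels give little evidence.* Each accepted label after the first contributes to the gain of $f_\star$ a term with conditional mean at most $2\Delta^2$ and conditional variance at most $4\Delta^2$, given its type. The first label contributes at most $4\Delta$. By Doob's $L^2$ maximal inequality at level $1/10$, these contributions total at most $1/5$ throughout the first $m$ acceptances, with probability at least $0.96$.

*(iii) Pseudo-labels add little.* Their contribution to the gain of $f_\star$ is at most $W_k\Delta X_k$, where $X_k$ is the number of good members of $Q_k$ minus twice the number of bad members. Since $\frac12(\frac32+\frac49)<1$, we have $\mathbb E(3/2)^{X_k}\le1$. So with probability at least $1-T(2/3)^{1/(8\Delta)}$, this contribution is at most $W_k'/8$ in every batch.

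On these events, until the $m$th acceptance, the gain of $f_\star$ is at most
$$1/5+W_k'/8<\max(1,W_k')/3 .$$
The actual and auxiliary runs therefore coincide until then. With probability $1-o(1)$ there are also at least $T/3$ good applicants. So either $m/4$ bad applicants are accepted, at constant cost each, or $T/3-m$ good applicants are rejected, at cost at least $\Delta/3$ each. Both cases give regret $cT^{2/3}$. The total probability is at least $0.38\cdot0.96-o(1)>1/3$. ∎

### C.3 Proof of Theorem 3

Let $N=\lceil T^{2/3}\rceil$. Call round $t$ *heavy* if $W_t>C_2\lambda b$, for a large constant $C_2$, and let $H$ be the number of heavy rounds.

**First instance.** Let $x$ be uniform on $[-1,1]$, with logit $-1$. Any network can be changed to output $G$ at one integer input, and nowhere else altered, at additional size $O(b)$. Indeed, Horner's rule builds that integer, three units test equality, and a doubling chain scales the result. The result is added to the head after clipping from below, as in Lemma 2.

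With probability at least $1/2$, the current integer input has not occurred before. In a heavy round the change then strictly improves any rejecting network, so the applicant is accepted. Moreover, in rounds $t\le\lambda$ the zero network, which accepts, beats every rejecting network. The expected regret is therefore at least $c(H+\min(\lambda,T))$.

This proves the theorem unless
$$H\le N/4\qquad\text{and}\qquad m:=\lceil C_3\lambda b^2\rceil\le N/4,$$
where $C_3$ is a constant much larger than $C_2^2$. Assume both inequalities.

**Second instance.** Take two equally likely types. The bad type has $x=-1$ and logit $-1$. The good type has $x=-2^{-b}$ and logit $\Delta$, a power of two in $[T^{-1/3},2T^{-1/3}]$. Both instances have teachers of size $O(b)$.

Call a history *typical* if, for each type, the sum of its $j$ observed labels is within $\sqrt{2j\log T}$ of $j$ times its repayment probability. By Hoeffding's inequality, the history is typical at all times with probability $1-o(1)$. Call a round *critical* if it is not heavy, the history is typical, and the number $n$ of accepted good applicants satisfies $m\le n<N$.

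We claim that in a critical round, if a good applicant would be accepted, then so would a bad one.

Let $\mathrm{id}(x)=x$, a network of size one that rejects both types. Let $L$ denote the loss on true labels. A function with slope $D$ at a point and second derivative at least $cj$ can fall below its value there by at most $D^2/(2cj)$. Apply this to each type. With or without a pseudo-label on the good type, no network improves on the unpenalized loss of $\mathrm{id}$ by more than
$$C\big(\log T+n\Delta^2+W_t^2/n\big)\le\lambda/4.\tag{8}$$

For a good applicant the selected network therefore has size at most one, so it is one of $0$, $\pm2^{-b}$, $\pm\mathrm{id}$. The networks $\pm2^{-b}$ and $-\mathrm{id}$ improve on the loss of $0$ by at most $(T+W_t)2^{-b}+C\log T<\lambda$, so they are not selected. Acceptance thus means that $0$ is selected, whence
$$L(0)\le L(\mathrm{id})+\lambda+W_t2^{-b}.\tag{9}$$

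Now let the applicant be bad instead. If $W_t=0$, the selected network is unchanged. If $W_t>0$, every rejecting network has pseudo-label loss at least that of $0$, and $0$ strictly beats each of them:

- It beats $\mathrm{id}$ by (9), since the pseudo-label loss of $\mathrm{id}$ is larger by at least $W_t/2$.
- It beats $-2^{-b}$ because of the penalty.
- It beats every rejecting network of size at least two by (8), (9) and $W_t2^{-b}\le\lambda/4$.

This proves the claim.

Let $Y$ count the good applicants accepted in critical rounds. Whether a round is critical depends only on the past, so the claim gives $\mathbb E\,\mathcal R(T)\ge c\,\mathbb EY$. If $\mathbb EY\ge N/8$, we are done.

Otherwise, with probability at least $3/4-o(1)$, we have $Y<N/2$, the history is always typical, and there are at least $T/3$ good applicants. Since $m+H\le N/2$, fewer than $N$ of them are accepted. The regret is then at least $c\Delta(T/3-N)\ge cT^{2/3}$. ∎
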